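# Dyadic Sweeps: Steepest Descent over the Spectral and $\ell_\infty$ Intersection in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon takes the steepest step in the spectral norm, and Lion takes it in the entrywise $\ell_\infty$ norm. The steepest step under both constraints is a semidefinite program, which OLion replaces with a heuristic. We show that at any fixed accuracy this program costs only polylogarithmically more than one Newton–Schulz iteration. For every $d_1\times d_2$ gradient with $d_1\ge d_2$, a deterministic algorithm finds an exactly feasible step within a factor $1-\varepsilon$ of optimal in $\widetilde O(d_1d_2^{\omega-1}/\varepsilon^2)$ arithmetic operations, where $\omega$ is the matrix multiplication exponent. The algorithm handles general separable convex objectives over the spectral ball and also solves the dual problem. It therefore gives $(1+\varepsilon)$-approximations to the convex programs for robust PCA and matrix completion on arbitrary $d\times d$ inputs in $\widetilde O(d^{\omega}/\varepsilon^2)$ operations. All earlier worst-case bounds known to us are at least $d^{2.5}$. The method is a cyclic coordinate descent corrected by one stale gradient from each dyadic scale.

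## 1 Introduction

The norm in which an optimizer measures its steps affects both how fast it descends and which solution it reaches [7, 11]. Muon [16] uses the spectral norm, whose steepest direction is the polar factor $\mathcal O(G)$ of the gradient. Lion [10] uses the entrywise $\ell_\infty$ norm, whose steepest direction is $\operatorname{sign}(G)$.

Wang, Shen and Zhang [1] ask whether one optimizer can have both implicit biases. Their target is the *Hadamard ideal*, the set of $d_1\times d_2$ matrices with orthonormal columns and entries $\pm d_1^{-1/2}$. Their optimizer OLion approximates the best such update by $\operatorname{sign}(\mathcal O(G))$, and they leave better intersection solvers as an open direction. The composition trains well, but it can be an ascent direction [25]. Repeating it does not recover the steepest step (Proposition 5.3).

The steepest step for the two norms together solves

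$$\max\ \langle G,X\rangle\quad\text{subject to}\quad \|X\|\le 1,\quad \|X\|_\infty\le\tau. \tag{1}$$

For $\tau=d_1^{-1/2}$ the feasible set contains the Hadamard ideal, so this step scores at least as well as every Hadamard update. However, (1) is a semidefinite program with a constraint on every entry. Its dual is principal component pursuit, the standard convex program for robust PCA [8]. For $d\times d$ matrices, the known guarantees of first-order methods require about $\sqrt d$ passes over the matrix.

*Does combining the two geometries have to cost polynomially more than orthogonalization alone?*

It does not. We replace the spectral constraint by a barrier and update the entries one at a time, in the order obtained by recursively halving the matrix. Each update is corrected using the gradients from the moments at which its enclosing blocks were entered. With this correction, polylogarithmically many sweeps suffice. The recursive order also lets us carry out a whole sweep in nearly the time of one matrix multiplication.

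**Contributions.** First, we prove that the progress made by one corrected sweep bounds the optimality residual in the *nuclear* norm, with only logarithmic losses (Lemma 4.3). Second, we minimize a separable convex function over the spectral ball, and solve the dual problem, to relative error $\varepsilon$ at the cost of $\widetilde O(\varepsilon^{-2})$ matrix multiplications (Theorem 4.5). Third, we obtain an optimizer that has the implicit bias of the intersection and converges without the diagonal-isotropy assumption of [1]. Finally, we obtain the same running time for robust PCA, for matrix completion, and for additional row and column norm constraints.

## 2 Related Work

Problem (1) appears in optimizer design and, through its dual, in low-rank estimation.

### 2.1 Combining update geometries

**Composed normalizations.** OLion [1] composes the spectral and sign maps. Scetbon et al. [23] alternate several normalizations in search of a common fixed point. Smirnova and Kravatskiy [25] show that taking signs before orthogonalization, after it, or on both sides can increase a linear objective.

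### 2.2 Solvers for spectral and entrywise constraints

We state bounds for $d\times d$ inputs.

**General methods.** Smoothing and mirror-prox [21, 22] use $\widetilde O(\sqrt d/\varepsilon)$ iterations, because the spectral ball has Frobenius radius $\sqrt d$. Their total cost is $\widetilde O(d^{\omega+1/2}/\varepsilon)$. The closest specialized method is the box-spectraplex solver of Jambulapati and Tian [15]. Its width parameter on (1) is $\tau d$, which is again $\sqrt d$ at the Hadamard scale. Sketching [4] makes iterations cheaper, but each one still reads $d^2$ entries. None of these bounds is below $d^{2.5}$, whatever the value of $\omega$. Interior point methods [13] reach high accuracy but solve linear systems in $d^2$ unknowns.

**Low-rank methods.** Frank–Wolfe methods give additive guarantees for smooth losses [14]. Faster recovery algorithms exist under assumptions such as low rank, incoherence and random sampling [17]. We make no such assumptions.

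**Coordinate methods.** Sidford and Tian [24] exploit the small total coordinate curvature of a smoothed $\ell_\infty$ norm, using random coordinates. Our implementation needs a fixed order, and plain cyclic descent can be polynomially slower than randomized descent [28]. Song and Diakonikolas [26] improve cyclic methods by gradient extrapolation.

**Positioning of dyadic sweeps.** Three ingredients are borrowed. The barrier comes from spectral sparsification [2, 6, 19]. Visiting all entries in time $O(d^\omega)$ by recursively updating blocks of an inverse is Harvey's technique for matching [12], which builds on [20]. Cutting a prefix into dyadic pieces is classical, as in the bound for triangular truncation [18]. To our knowledge, the multiscale correction, the nuclear-norm residual bound and the resulting running time are new.

## 3 Preliminaries

**Notation.** Matrices are $d_1\times d_2$ with $d_1\ge d_2$. We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are entrywise, and $\mathbf I$ is the identity. Put $m=d_1d_2$ and $N=d_1+d_2$. The symmetric dilation

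$$\widehat X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$$

has order $N$ and largest eigenvalue $\|X\|$.

**Cost model.** We count arithmetic operations and comparisons on real numbers. Fix any $\omega\in(2,3]$ such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations; one may take $\omega=2.372$ [3]. Positive definite matrices can be inverted at the same cost [27]. Let $\mathsf M=d_1d_2^{\omega-1}$, the order of the cost of one Newton–Schulz iteration computed in square blocks. The notation $\widetilde O$ hides powers of $\log(2d_1/\varepsilon)$.

**Separable objectives and their duals.** We treat (1) as a special case of

$$\mathrm{OPT}=\max_{\|X\|\le1}\,-\Psi(X),\qquad \Psi(X)=\sum_e\psi_e(X_e), \tag{2}$$

where $e$ ranges over the entries.

**Assumption 3.1 (Scalar access).** Each $\psi_e:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed and convex, with $\psi_e(0)=0$. Its values, and the proximal maps of its positive multiples, can be evaluated in $O(1)$ operations. The number $v=\max_e\max_{|x|\le1}(-\psi_e(x))$ is given.

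In all our applications these quantities have closed forms. With $\psi_e^*$ the convex conjugate, the dual objective is

$$\mathcal L(Z)=\|Z\|_*+\sum_e\psi_e^*(-Z_e).$$

Fenchel's inequality gives $-\Psi(X)\le\mathrm{OPT}\le\mathcal L(Z)$ for every $Z$ and every $X$ with $\|X\|\le1$.

**Normalization.** If $v=0$, then $X=Z=0$ is optimal. Otherwise we divide $\Psi$ by $v$ and rescale $Z$ at the end. Considering single entries then gives

$$1\le\mathrm{OPT}\le m.$$

We also assume that $d_1,d_2\ge2$ are powers of two, by padding with entries constrained to be zero. Deleting the padding from $Z$ does not increase $\mathcal L(Z)$.

## 4 Method: Dyadic Sweeps

**The spectral barrier.** Given $\varepsilon\in(0,1)$, set

$$q=\Big\lceil2\log_2\frac{40mN}{\varepsilon}\Big\rceil,\qquad\theta=\frac{\varepsilon}{20q},\qquad\beta=\frac{2(q+1)}{\theta},\qquad\phi(x)=\frac\theta N\Big(\frac{\theta}{1-x}\Big)^q.$$

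Let $f(X)=\operatorname{tr}\phi(\widehat X)$ if $\|X\|<1$, and $f(X)=+\infty$ otherwise. This function is closed and convex. We minimize $\Phi=\Psi+f$. Since $2^q\ge2mN/\theta$,

$$\|X\|\le1-\theta\ \Rightarrow\ f(X)\le\theta,\qquad\quad f(X)\le2m\ \Rightarrow\ \|X\|\le1-\theta/2. \tag{3}$$

Call $X$ *safe* if $f(X)\le2m$. For $x\le1-\theta/2$ we have $\phi'(x)\le\beta\phi(x)$ and $\phi''(x)\le\beta^2\phi(x)$.

**The dyadic order.** Form a binary tree of rectangular *blocks*, with the whole matrix as its root. Split a block $I\times J$ by halving $I$ if $|I|\ge|J|$, and by halving $J$ otherwise, until single entries remain. A block with $2^\ell$ entries has *level* $\ell$, so there are $L=1+\log_2m$ levels.

List the leaves from left to right as $e_1,\dots,e_m$. A block $B$ consists of consecutive entries $e_{s_B+1},\dots,e_{t_B}$, and each entry lies in exactly $L$ blocks. We write $Y_B$ for $Y$ with the entries outside $B$ set to zero.

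### 4.1 The Algorithm

Set $\kappa=(64\beta L)^{-2}$, $T=\lceil\kappa^{-1}\ln(2/\theta)\rceil$ and $\eta=\theta/(2mT)$.

> **Algorithm 1 (Dyadic sweeps).** Start from $X=0$ and perform the following sweep $T$ times.
>
> 1. Set $X_0=X$.
> 2. For $t=1,\dots,m$, with $e=e_t$:
>    - **Stale average.** Let $\bar g_t=\frac1L\sum_{B\ni e}\nabla f(X_{s_B})_e$.
>    - **Entry update.** Form $X_t$ from $X_{t-1}$ by giving entry $e$ a new value $x$, and choose $\Xi_e\in\partial\psi_e(x)$. Require that $\|X_t\|<1$ and that $r_t:=\Xi_e+2\nabla f(X_t)_e-\bar g_t$ satisfies $|r_t|\le\eta$.
> 3. Set $X=X_m$ and record the **progress** $\delta=\Phi(X_0)-\Phi(X_m)+2m\eta$.
>
> Return $X=X_m$ and $Z=-\Xi$ from the sweep with the least progress.

**The entry update.** Step $t$ approximately minimizes the scalar convex function

$$u_t(x)=\psi_e(x)+2f(X_{t-1}[e\leftarrow x])-\bar g_tx. \tag{4}$$

We do this by bisection (Appendix C).

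**Why use stale gradients?** In plain coordinate minimization, each entry is optimal when it is visited, but later updates move the gradient. To bound the resulting error, we need to control this movement over blocks of every size. Define

$$D(X',X)=f(X')-f(X)-\langle\nabla f(X),X'-X\rangle,\qquad D_B=D(X_{t_B},X_{s_B}).$$

The correction in (4) charges the sweep $D_B/L$ for every block $B$. The decrease in $\Phi$ then pays for all these divergences at once.

### 4.2 Convergence Analysis

The analysis rests on one compatibility property of entries and singular values.

**Lemma 4.1 (Restriction to blocks).** *If $\|Y\|\le1$, then for every block $A$ and every $N\times N$ matrix $P$,*

$$\sum_{\text{blocks }B\subseteq A}\big\|P\,\widehat{Y_B}\big\|_F^2\le L\,\|P\|_F^2.$$

**Intuition for block restriction.** The curvature of $f$ in direction $Y$ is controlled by $\|P\widehat Y\|_F^2$ with $P=\phi(\widehat X)^{1/2}$. By Lemma 4.1, cutting a direction of unit spectral norm into pieces at all scales increases the bound on its total curvature by only a factor $L$.

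**Lemma 4.2 (Progress pays for every scale).** *Each entry update exists, and all iterates are safe. Each sweep satisfies $\sum_BD_B\le L\delta$. In particular, $\delta\ge0$.*

Both lemmas are proved in Appendix A. Together they lead to the main estimate, proved in Appendix B.

**Lemma 4.3 (Nuclear-norm residual bound).** *After each sweep, $\Xi+\nabla f(X_m)$ is a subgradient of $\Phi$ at $X_m$, and*

$$\|\Xi+\nabla f(X_m)\|_*\le8\beta L\Big(\sqrt{f(X_0)\,\delta}+2L\delta\Big)+m\eta.$$

A Euclidean proximal gradient step has a similar guarantee in the Frobenius norm. Converting that guarantee to the nuclear norm costs a factor $\sqrt{d_2}$, which Lemma 4.3 replaces by logarithms.

**Lemma 4.4 (Cost of a sweep).** *A sweep can be carried out in $O(q^3\mathsf M)$ operations.*

The proof is in Appendix C.

**Theorem 4.5 (Separable optimization over the spectral ball).** *Under Assumption 3.1, for every $\varepsilon\in(0,1)$, Algorithm 1 returns $X$ and $Z$ with $\|X\|\le1$ and $\mathcal L(Z)+\Psi(X)\le\varepsilon\,\mathrm{OPT}$. In particular,*

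$$-\Psi(X)\ge(1-\varepsilon)\,\mathrm{OPT},\qquad\mathcal L(Z)\le(1+\varepsilon)\inf\mathcal L.$$

*The algorithm is deterministic and uses*

$$O\big(d_1d_2^{\omega-1}\,\varepsilon^{-2}\log^{10}(2d_1/\varepsilon)\big)$$

*operations.*

The proof is in Appendix D.

**Discussion and interpretation.** The bound does not depend on any rank, condition number, box width or smoothness constant of $\Psi$. With $\omega=2.372$ and fixed $\varepsilon$, it improves polynomially on the worst-case bounds of Section 2.2.

The gain in the exponent relies on fast matrix multiplication. With classical multiplication, the subgradient method with Lanczos iterations already gives $\widetilde O(d^3/\varepsilon^{2.5})$. Smoothing remains preferable when $\varepsilon\ll d^{-1/2}$. Our sweeps are sequential and the constants are not optimized. We ran no experiments and make no claim about GPU time or bit complexity.

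## 5 Applications

The proofs for this section are in Appendix E.

### 5.1 The intersection step and its implicit bias

Let $\mathcal K$ be the feasible set of (1). It is the unit ball of $\|X\|_{\mathcal K}=\max\{\|X\|,\|X\|_\infty/\tau\}$, and the value of (1) is the dual norm $\|G\|_{\mathcal K^*}$.

**Corollary 5.1 (The intersection step).** *For every $G$ and every $\tau>0$, one can compute $X\in\mathcal K$ with $\langle G,X\rangle\ge(1-\varepsilon)\|G\|_{\mathcal K^*}$ in $\widetilde O(\mathsf M/\varepsilon^2)$ operations.*

Consider the optimizer $W_{k+1}=W_k-\alpha U_k$, where $U_k$ is this step for $G=\nabla F(W_k)$. The standard analysis of steepest descent (compare [11]) now applies with no structural assumption on the gradients.

**Proposition 5.2 (Convergence and implicit bias).**

*(i) Suppose that $F\ge F_{\inf}$ and that $F$ is $\Lambda$-smooth with respect to $\|\cdot\|_{\mathcal K}$. With $\alpha=\sqrt{2(F(W_0)-F_{\inf})/(\Lambda n)}$,*

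$$\frac1n\sum_{k<n}\|\nabla F(W_k)\|_{\mathcal K^*}\le\frac1{1-\varepsilon}\sqrt{\frac{2\Lambda(F(W_0)-F_{\inf})}{n}}.$$

*(ii) Let $F(W)=\ln\sum_{i=1}^pe^{-\langle A_i,W\rangle}$ with $\|A_i\|_{\mathcal K^*}\le1$, and let $\gamma^\star=\max_{W\in\mathcal K}\min_i\langle A_i,W\rangle$ be the maximum margin. With $W_0=0$ and $\alpha=\sqrt{2\ln(2p)/n}$, the matrix $W_n/(\alpha n)$ lies in $\mathcal K$ and has margin at least $(1-\varepsilon)\gamma^\star-\alpha$.*

Alternating the polar and sign maps has no such guarantee. Up to sign, the following example is the basic almost Hadamard matrix of [5].

**Proposition 5.3 (Alternation can lose a factor $\sqrt d$).** *Let $d\ge4$, $\tau=d^{-1/2}$ and $G=\mathbf I-\frac2d\mathbf 1\mathbf 1^\top$. Any positive number of rounds of $\operatorname{sign}\circ\,\mathcal O$ maps $G$ to $2\mathbf I-\mathbf 1\mathbf 1^\top$. Every multiple $X\in\mathcal K$ of that matrix satisfies $\langle G,X\rangle\le8d^{-1/2}\|G\|_{\mathcal K^*}$.*

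On a single training example proportional to $G$, OLion started at zero therefore attains at most an $8/\sqrt d$ fraction of the maximum margin.

### 5.2 Extension to robust PCA and matrix completion

**Corollary 5.4.** *For every matrix $G$, every set $\Omega$ of entries and all $\tau,\lambda>0$, each problem below can be solved to a factor $1+\varepsilon$ in $\widetilde O(\mathsf M/\varepsilon^2)$ operations. The constraints hold exactly.*

| Problem | Minimize over $Z$ |
|---|---|
| Principal component pursuit [8] | $\Vert Z\Vert_*+\tau\Vert G-Z\Vert_1$ |
| Matrix completion [9] | $\Vert Z\Vert_*$ subject to $Z=G$ on $\Omega$ |
| Noisy completion | $\Vert Z\Vert_*+\frac1{2\lambda}\sum_{e\in\Omega}(Z_e-G_e)^2$ |

For matrix completion, the accompanying matrix $X$ is a near-optimal spectral step supported on $\Omega$. This is the Muon step for a layer with a fixed sparsity mask.

A polynomially faster algorithm for completion would also multiply orthogonal matrices approximately at that speed.

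**Proposition 5.5 (Completion computes products).** *Let $P,Q$ be $d\times d$ orthogonal matrices. If $C$ completes $\left(\begin{smallmatrix}\mathbf I&Q\\P&?\end{smallmatrix}\right)$ with nuclear norm within a factor $1+\varepsilon\le2$ of the minimum, then $\|C-PQ\|_*\le4\sqrt\varepsilon\,\|PQ\|_*$.*

### 5.3 Extension to row and column norms

**Corollary 5.6.** *Let $a,b\in[1/d_1,1]$. Corollary 5.1 remains true if $\mathcal K$ also requires every row to have Euclidean norm at most $a$ and every column to have Euclidean norm at most $b$.*

## 6 Conclusion

At fixed accuracy, steepest descent under both the spectral and the $\ell_\infty$ constraint needs only polylogarithmically more arithmetic than a Muon step. The same holds for other separable constraints, and by duality for robust PCA and matrix completion on arbitrary inputs.

Two questions remain open. The first is whether $\varepsilon^{-2}$ can be improved to $\varepsilon^{-1}$. The second, which matters more for training, is whether the same amount of work can be arranged in polylogarithmic parallel depth.

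## Appendix A: Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** The blocks of one level inside $A$ form a grid $\{I_a\times J_b\}$. Let $\Pi_a$ and $\Pi'_b$ be the coordinate projections onto $I_a$ and $J_b$. Summing over this level gives

$$\sum_BY_BY_B^\top=\sum_{a,b}\Pi_aY\Pi_b'Y^\top\Pi_a\preceq\sum_a\Pi_aYY^\top\Pi_a\preceq\mathbf I.$$

Likewise $\sum_BY_B^\top Y_B\preceq\mathbf I$, so $\sum_B\widehat{Y_B}^{\,2}\preceq\mathbf I$. Take the trace against $P^\top P$ and add over the at most $L$ levels. ∎

**Proof of Lemma 4.2.** By induction, $u_t$ is finite at the old value $x^-$ of entry $e_t$. It is closed and convex with bounded domain, so it has a minimizer. Since $f$ is differentiable on its open domain, this minimizer gives an update with $r_t=0$.

Within a sweep, write $\wedge$ for the minimum and define

$$\mathcal E_t=\Phi(X_t)+\frac1L\sum_BD(X_{t\wedge t_B},X_{t\wedge s_B}).$$

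Suppose that step $t$ changes entry $e$ from $x^-$ to $x$. Only the $L$ terms with $B\ni e$ change, each by

$$f(X_t)-f(X_{t-1})-\nabla f(X_{s_B})_e\,(x-x^-).$$

Since $r_t\in\partial u_t(x)$ and $|x-x^-|\le2$,

$$\mathcal E_t-\mathcal E_{t-1}=u_t(x)-u_t(x^-)\le r_t(x-x^-)\le2\eta.$$

Now $\mathcal E_0=\Phi(X_0)$ and $\mathcal E_m=\Phi(X_m)+\frac1L\sum_BD_B$. Hence $\sum_BD_B\le L\delta$.

Also $\Phi(X_t)\le\mathcal E_t$. Throughout the run, therefore, $\Phi(X_t)\le\Phi(0)+2m\eta T\le2\theta$. Since $\Psi(X_t)\ge-\mathrm{OPT}\ge-m$, we obtain $f(X_t)\le2m$. ∎

## Appendix B: Proof of Lemma 4.3

### B.1 Two inequalities for the barrier

The argument below is the usual proof of Klein's trace inequality.

**Lemma B.1.** *Let $X,X'$ be safe, and put $S=\phi(\widehat X)^{1/2}$ and $S'=\phi(\widehat{X'})^{1/2}$. For every $Y$,*

$$\|S'-S\|_F^2\le D(X',X), \tag{5}$$

$$\langle\nabla f(X')-\nabla f(X),Y\rangle^2\le2\beta^2D(X',X)\big(\|S\widehat Y\|_F^2+\|S'\widehat Y\|_F^2\big). \tag{6}$$

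*Proof.* For $x,y\le1-\theta/2$, let $D_\phi(x,y)=\phi(x)-\phi(y)-\phi'(y)(x-y)$. The function $\sigma=\sqrt\phi$ is positive and convex, so

$$D_\phi(x,y)-(\sigma(x)-\sigma(y))^2=2\sigma(y)\big[\sigma(x)-\sigma(y)-\sigma'(y)(x-y)\big]\ge0. \tag{7}$$

Between $x$ and $y$ we have $\phi''\le\beta^2(\phi(x)+\phi(y))$. Hence

$$\begin{aligned}(\phi'(x)-\phi'(y))^2&=2\int_y^x(\phi'(s)-\phi'(y))\,\phi''(s)\,ds\\&\le2\beta^2(\phi(x)+\phi(y))\,D_\phi(x,y).\end{aligned} \tag{8}$$

Let $(x_a,\mathbf u_a)$ and $(y_b,\mathbf v_b)$ be orthonormal eigensystems of $\widehat{X'}$ and $\widehat X$. Put $c_{ab}=\mathbf u_a^\top\mathbf v_b$ and $h_{ab}=\mathbf u_a^\top\widehat Y\mathbf v_b$. Using $\langle\nabla f(X),Y\rangle=\operatorname{tr}(\phi'(\widehat X)\widehat Y)$, we have

$$\begin{aligned}
D(X',X)&=\sum_{a,b}c_{ab}^2\,D_\phi(x_a,y_b),\\
\|S'-S\|_F^2&=\sum_{a,b}c_{ab}^2\,(\sigma(x_a)-\sigma(y_b))^2,\\
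\langle\nabla f(X')-\nabla f(X),Y\rangle&=\sum_{a,b}c_{ab}h_{ab}\,(\phi'(x_a)-\phi'(y_b)),\\
\|S\widehat Y\|_F^2+\|S'\widehat Y\|_F^2&=\sum_{a,b}h_{ab}^2\,(\phi(x_a)+\phi(y_b)).
\end{aligned}$$

Now (7) gives (5), and (8) with Cauchy–Schwarz gives (6). ∎

### B.2 The residual bound

Each entry is updated once per sweep, so $\Xi\in\partial\Psi(X_m)$. This proves the subgradient claim.

Fix $Y$ with $\|Y\|\le1$. Write $g_t=\nabla f(X_t)$, $S_t=\phi(\widehat{X_t})^{1/2}$ and $V=\sum_BD_B$. For any sequence $(a_t)$, put $\Delta_Ba=a_{t_B}-a_{s_B}$.

Call a block $A$ *right* if it is the second child of its parent, and let $A^-$ be its sibling. The entries that precede a block $B$ are partitioned by the blocks $A^-$, as $A$ ranges over the right blocks containing $B$. Thus

$$a_{s_B}=a_0+\sum_{A\supseteq B,\ A\text{ right}}\Delta_{A^-}a. \tag{9}$$

**Step 1: Curvature along the sweep.** Let $w_B=\|S_{s_B}\widehat{Y_B}\|_F$. Apply (9) to $(S_t)$ and group the terms by the level of $A$. Each $B$ lies in at most one block of a given level, so Minkowski's inequality gives

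$$\Big(\sum_Bw_B^2\Big)^{1/2}\le\Big(\sum_B\|S_0\widehat{Y_B}\|_F^2\Big)^{1/2}+\sum_\ell\Big(\sum_{\substack{A\text{ right}\\\text{of level }\ell}}\ \sum_{B\subseteq A}\|(\Delta_{A^-}S)\widehat{Y_B}\|_F^2\Big)^{1/2}.$$

By Lemma 4.1, the first term is at most $\sqrt{Lf(X_0)}$. By Lemma 4.1 and (5), the innermost sum in the second term is at most $LD_{A^-}$. Cauchy–Schwarz over the levels yields

$$\Big(\sum_Bw_B^2\Big)^{1/2}\le\sqrt{Lf(X_0)}+L\sqrt V. \tag{10}$$

**Step 2: One pair of blocks.** Suppose that $A=B$ or $A=B^-$. Then $s_B\in\{s_A,t_A\}$. By (5) and $\|Y_B\|\le1$, both $\|S_{s_A}\widehat{Y_B}\|_F$ and $\|S_{t_A}\widehat{Y_B}\|_F$ are at most $w_B+\sqrt{D_A}$. So (6) gives

$$|\langle\Delta_Ag,Y_B\rangle|\le2\beta\big(w_B\sqrt{D_A}+D_A\big). \tag{11}$$

**Step 3: Expanding the residual.** Fix $e=e_t$. Apply (9) to $(g_t)$ for each block containing $e$, and use $g_t=g_{t-1}+\Delta_{\{e\}}g$. A block $A\ni e$ of level $\ell$ contains exactly $\ell+1$ blocks that contain $e$. Therefore

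$$2(g_t)_e-\bar g_t=\Big(g_0+2\Delta_{\{e\}}g+\sum_{A\ni e,\ A\text{ right}}c_A\,\Delta_{A^-}g\Big)_e,$$

where $c_A=2-(\ell+1)/L\in[1,2]$. The left side equals $r_t-\Xi_e$. Multiplying by $Y_e$ and summing gives

$$\begin{aligned}\langle\Xi+g_m,Y\rangle={}&\sum_tr_tY_{e_t}+\Big[\langle\Delta_{\rm root}\,g,Y\rangle-2\sum_{B\text{ leaf}}\langle\Delta_Bg,Y_B\rangle\Big]\\&-\Big[\sum_{B\text{ right}}c_B\langle\Delta_{B^-}g,Y_B\rangle\Big].\end{aligned}$$

**Step 4: Summing.** The first sum is at most $m\eta$. Each bracket is a combination of terms of the form (11), with coefficients at most $2$ in absolute value. Within a bracket, no block $A$ and no block $B$ is repeated. By Cauchy–Schwarz, each bracket has absolute value at most

$$4\beta\Big(\sqrt V\Big(\sum_Bw_B^2\Big)^{1/2}+V\Big).$$

Using (10) and then $V\le L\delta$,

$$\begin{aligned}\langle\Xi+g_m,Y\rangle&\le m\eta+8\beta\big(\sqrt{Lf(X_0)V}+2LV\big)\\&\le m\eta+8\beta L\big(\sqrt{f(X_0)\delta}+2L\delta\big).\end{aligned}$$

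Maximizing over $Y$ proves the lemma. ∎

## Appendix C: Proof of Lemma 4.4

**Step 1: A truncated resolvent.** Work over the ring $\mathbb R[z]/(z^{q+1})$. For $\|X\|<1$, let

$$R(X)=\big((1-z)\mathbf I-\widehat X\big)^{-1}=\sum_{k=0}^qz^k(\mathbf I-\widehat X)^{-k-1}.$$

Put $\mu=\theta^{q+1}/N$, and let $[z^k]$ extract a coefficient. Then

$$\nabla f(X)_{ij}=2q\mu\,[z^q]R(X)_{i,d_1+j},\qquad f(X)=\mu\,[z^{q-1}]\operatorname{tr}R(X). \tag{12}$$

For $B=I\times J$, let $R_B$ be the principal submatrix of $R$ indexed by $I\cup(d_1+J)$. Its inverse is the Schur complement of $(1-z)\mathbf I-\widehat X$ onto these indices. Hence, if $E$ is supported on $B$ and $\|X+E\|<1$,

$$R_B(X+E)=\big(R_B(X)^{-1}-\widehat E\big)^{-1}, \tag{13}$$

where $\widehat E$ is restricted to the same indices. Moreover, $\|X+E\|<1$ holds exactly when the constant term of $R_B(X)^{-1}-\widehat E$ is positive definite.

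Every matrix that we invert thus has a positive definite constant term. Such a matrix of order $n$ can be inverted one coefficient at a time in $O(q^2n^\omega)$ operations.

**Step 2: Recursion within a square.** Call the $d_2\times d_2$ blocks *tiles*. A call on a block $B$ inside a tile receives two inputs: the matrix $R_B(X_{s_B})$, and the restriction to $B$ of $\sum_{A\supsetneq B}\nabla f(X_{s_A})$.

The call reads $\nabla f(X_{s_B})$ on $B$ from (12) and adds it to this sum. If $B$ is a leaf, the sum is now $L\bar g_t$, and the call updates the entry. Otherwise it passes submatrices of the two inputs to its first child, updates $R_B$ by (13), and passes submatrices to its second child.

A tile contains $O((d_2/n)^2)$ blocks whose longer side is $n$. Apart from the entry updates, its cost is

$$\sum_{n=1,2,4,\dots,d_2}O\big((d_2/n)^2q^2n^\omega\big)=O(q^2d_2^\omega),$$

because $\omega>2$.

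**Step 3: Moving between tiles.** Maintain $C=X^\top X$, at cost $O(d_2^\omega)$ per tile. If the tile $B$ consists of the rows $X_I$, eliminating the other rows gives

$$R_B(X)^{-1}=\begin{pmatrix}(1-z)\mathbf I&-X_I\\-X_I^\top&(1-z)\mathbf I-(1-z)^{-1}(C-X_I^\top X_I)\end{pmatrix}. \tag{14}$$

For each of the at most $L$ blocks $A\supseteq B$, keep the value of $C$ at time $s_A$. When $B$ is entered, the rows $X_I$ have not changed since that time, so (14) gives $R_B(X_{s_A})$. This supplies both inputs of the tile in $O(Lq^2d_2^\omega)$ operations. At the end of the sweep, (12) and (14) also give $f(X_m)$. There are $d_1/d_2$ tiles and $L\le q$, so the cost so far is $O(q^3\mathsf M)$.

**Step 4: The entry update.** For $s\in\mathbb R$, let

$$x(s)=\arg\min_x\big\{\psi_e(x)+\tfrac12(x-s)^2\big\},\qquad\xi(s)=s-x(s)\in\partial\psi_e(x(s)).$$

Both functions are nondecreasing and $1$-Lipschitz. Let $r(s)$ be the residual $r_t$ of the pair $(x(s),\xi(s))$. If $x(s)$ violates $\|X_t\|<1$, set $r(s)=+\infty$ when $x(s)$ is above the old entry and $r(s)=-\infty$ when it is below. Then $r$ is nondecreasing, and the $2\times2$ case of (13) evaluates it in $O(q^2)$ operations.

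The exact update $(x^\circ,\xi^\circ)$ from Appendix A gives a zero $s^\circ=x^\circ+\xi^\circ$ of $r$, and it produces a safe matrix. At any safe matrix, $|\nabla f(X)_e|\le\operatorname{tr}\phi'(\widehat X)\le2m\beta$. Hence $|s^\circ|\le1+6m\beta$.

If $|s-s^\circ|\le\theta/4$, the updated matrix has norm at most $1-\theta/4$. In that region, the second derivative of $f$ along an entry is at most $2\phi''(1-\theta/4)=2^{O(q)}$. So $|r(s)|\le2^{O(q)}|s-s^\circ|$ there.

The numbers $m$, $\beta$, $1/\theta$ and $1/\eta$ are all $2^{O(q)}$. Bisection therefore reaches $|r(s)|\le\eta$ in $O(q)$ steps, and all entry updates together cost $O(q^3m)\le O(q^3\mathsf M)$. ∎

## Appendix D: Proof of Theorem 4.5

Let $X^k$, $\Xi^k$ and $\delta_k$ be the results of sweep $k$, with $X^0=0$. Put

$$\rho_k=\|\Xi^k+\nabla f(X^k)\|_*,\qquad\Gamma_k=\Phi(X^k)+(1+\theta)\mathrm{OPT}+2m\eta(T-k).$$

Since $\Psi(X^k)\ge-\mathrm{OPT}$ and $\mathrm{OPT}\ge1$,

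$$\Gamma_{k-1}-\Gamma_k=\delta_k\ge0,\qquad\Gamma_k\ge f(X^k)+\theta\,\mathrm{OPT},\qquad\Gamma_0\le2\,\mathrm{OPT}. \tag{15}$$

**Step 1: Small progress implies near-optimality.** Let $X^\star$ solve (2). By (3), convexity and $\Psi(0)=0$,

$$\Phi((1-\theta)X^\star)\le-(1-\theta)\mathrm{OPT}+\theta.$$

The subgradient inequality gives $\Phi(X^k)\le\Phi((1-\theta)X^\star)+2\rho_k$. Hence $\Gamma_k\le4\theta\,\mathrm{OPT}+2\rho_k$.

Suppose that $\gamma\ge\Gamma_{k-1}$ and $\delta_k\le\kappa\gamma$. Then $f(X^{k-1})\le\gamma$. Since $8\beta L\sqrt\kappa=1/8$ and $16\beta L^2\kappa\le1/256$, Lemma 4.3 gives

$$\rho_k\le\frac\gamma7+\frac\theta2,\qquad\text{and so}\qquad\Gamma_{k-1}=\Gamma_k+\delta_k\le5\theta\,\mathrm{OPT}+\frac\gamma2. \tag{16}$$

**Step 2: The returned sweep has small progress.** Some $k\le T$ satisfies $\delta_k\le\kappa\Gamma_{k-1}$. Otherwise $\Gamma_T<2(1-\kappa)^T\mathrm{OPT}\le\theta\,\mathrm{OPT}$, contradicting (15). For this $k$, applying (16) with $\gamma=\Gamma_{k-1}$ gives $\Gamma_{k-1}\le10\theta\,\mathrm{OPT}$.

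The returned sweep $j$ therefore has $\delta_j\le\delta_k\le10\kappa\theta\,\mathrm{OPT}$. Apply (16) to $j$ with $\gamma=\max\{\Gamma_{j-1},10\theta\,\mathrm{OPT}\}$. The second inequality forces $\gamma=10\theta\,\mathrm{OPT}$. Consequently

$$f(X^j)\le10\theta\,\mathrm{OPT},\qquad\rho_j\le2\theta\,\mathrm{OPT}.$$

**Step 3: The duality gap.** Let $X=X^j$ and $Z=-\Xi^j$. We have $\phi'\ge0$ and $(1-x)\phi'(x)=q\phi(x)$. So every $Y$ with $\|Y\|\le1$ satisfies

$$\langle\nabla f(X),Y-X\rangle\le\operatorname{tr}\big(\phi'(\widehat X)(\mathbf I-\widehat X)\big)=qf(X).$$

Because $-Z\in\partial\Psi(X)$, Fenchel's inequality is an equality, and

$$\begin{aligned}\mathcal L(Z)+\Psi(X)&=\max_{\|Y\|\le1}\langle Z,Y-X\rangle\\&\le qf(X)+2\rho_j\le(10q+4)\theta\,\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}.\end{aligned}$$

Finally, $T=O(\beta^2L^2\ln(2/\theta))=O(q^7/\varepsilon^2)$ and $q=O(\log(2d_1/\varepsilon))$. Lemma 4.4 gives the operation count. ∎

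## Appendix E: Proofs for Section 5

**Corollaries 5.1 and 5.4.** Apply Theorem 4.5 with the following choices.

- For (1) and principal component pursuit, take $\psi_e(x)=-G_ex$ on $[-\tau,\tau]$ and $+\infty$ elsewhere. Then $\psi_e^*(-z)=\tau|G_e-z|$.
- For completion, take $\psi_e(x)=-G_ex$ for $e\in\Omega$. Then $\psi_e^*(-z)$ is $0$ at $z=G_e$ and $+\infty$ elsewhere.
- For noisy completion, take $\psi_e(x)=-G_ex+\lambda x^2/2$ for $e\in\Omega$. Then $\psi_e^*(-z)=(z-G_e)^2/(2\lambda)$.

In the last two cases, entries of $X$ outside $\Omega$ are constrained to be zero, and the corresponding conjugates vanish. ∎

**Proposition 5.2.** Smoothness and Corollary 5.1 give

$$F(W_n)\le F(W_0)-\alpha(1-\varepsilon)\sum_{k<n}\|\nabla F(W_k)\|_{\mathcal K^*}+\frac{n\Lambda\alpha^2}2.$$

This proves (i). In (ii), the second derivative of $F$ in direction $Y$ is a variance of the numbers $\langle A_i,Y\rangle$, so we may take $\Lambda=1$. The matrix $-\nabla F$ is a convex combination of the $A_i$, so $\|\nabla F\|_{\mathcal K^*}\ge\gamma^\star$. Now use $F(0)=\ln p\le n\alpha^2/2$ and $\min_i\langle A_i,W_n\rangle\ge-F(W_n)$. The matrix $W_n/(\alpha n)$ is an average of points of $\mathcal K$. ∎

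**Proposition 5.3.** The matrix $G$ is orthogonal, and $H=\operatorname{sign}(G)=2\mathbf I-\mathbf 1\mathbf 1^\top$. The matrix $H$ has eigenvalue $2-d$ on $\mathbf 1$ and eigenvalue $2$ on $\mathbf 1^\perp$. Thus $\mathcal O(H)=G$ and $\|H\|=d-2$.

Since $\langle G,H\rangle=3d-4$, a feasible multiple of $H$ scores at most $(3d-4)/(d-2)\le4$. The feasible matrix $\mathbf I/\sqrt d$ scores $(d-2)/\sqrt d\ge\sqrt d/2$. ∎

**Proposition 5.5.** Multiplying by $\operatorname{diag}(\mathbf I,P^\top)$ on the left and $\operatorname{diag}(\mathbf I,Q^\top)$ on the right reduces to $P=Q=\mathbf I$. The choice $C=\mathbf I$ has nuclear norm $2d$, so the given completion $Z$ has $\|Z\|_*\le2d(1+\varepsilon)$.

Write $Z=UV^\top$ with $\|U\|_F^2=\|V\|_F^2=\|Z\|_*$, and split $U$ and $V$ into upper and lower halves. Then

$$\|U_2-V_1\|_F^2+\|V_2-U_1\|_F^2=2\|Z\|_*-4d\le4\varepsilon d.$$

Since $C-\mathbf I=(U_2-V_1)V_2^\top+V_1(V_2-U_1)^\top$, Cauchy–Schwarz gives $\|C-\mathbf I\|_*\le\sqrt{4\varepsilon d}\,\|V\|_F\le4\sqrt\varepsilon\,d$. ∎

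**Corollary 5.6.** Redefine $\widehat X$ as the direct sum of the dilations of $X$, of each row divided by $a$, and of each column divided by $b$. Let $N=O(m)$ be its order. Replace the spectral norm by $\|\widehat X\|$ and the nuclear norm by its dual, and define $v$ using $|x|\le\min\{a,b\}$.

The inequality $\sum_B\widehat{Y_B}^{\,2}\preceq\mathbf I$ over one level holds in each summand, so Lemma 4.1 holds. Beyond this, Appendices A, B and D use only three facts: the map $X\mapsto\widehat X$ is linear, the spectrum of $\widehat X$ is symmetric, and $|X_e|\le\|\widehat X\|$. They therefore apply unchanged.

Each new term of $f$ is a rational function of degree $O(q)$ in one squared row or column norm. These squared norms are maintained in $O(1)$ operations per update. The additional gradient entries for all blocks thus cost $O(qLm)$ per sweep. The derivative bounds in the bisection grow by a factor polynomial in $d_1$, which is $2^{O(q)}$. Hence Lemma 4.4 also holds. ∎
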